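# On the Access Number of Capacity-Achieving PIR Schemes for Replicated Colluding Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $M\ge2$ records of $L$ symbols each are stored uncoded at each of $N$ servers, any $T$ of which may collude. The access number $\omega$ of a private information retrieval (PIR) scheme is the total number of symbols that the servers read. Without collusion, Xu and Zhang achieved capacity with $\omega=ML$. We study the case $2\le T<N$ for one-round schemes with zero error and perfect privacy. We prove that every capacity-achieving scheme, linear or not, has $\omega\ge\frac N2ML$ if $T=2$ and $\omega\ge(N-T+1)ML$ if $T\ge3$. For linear schemes the same bounds hold in the limit as the rate approaches capacity. We then construct linear capacity-achieving schemes, over suitable finite fields, that meet the bounds in three cases: $M=2$ with all $N$ and $T$; $T=2$ with all $M$, when $N-1\ge3$ is a prime power; and $T=3$ with all $M$, when $N-2\ge4$ is a power of two. For every $M$, the optimal fraction of the database read per server therefore tends, as $N\to\infty$, to $0$ for $T=1$ and to $1$ for each fixed $T\ge3$. We show that it tends to $1/2$ for $T=2$.

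## 1 Introduction

In private information retrieval (PIR), introduced by Chor et al. [1], a user obtains one of $M$ records from $N$ servers while hiding which record is wanted. In $T$-PIR the index must stay hidden from every set of $T$ servers. The *rate* of a scheme is the record size divided by the download size, and the *capacity* is the best possible rate. Earlier work relevant to this paper falls into three groups.

*Capacity:* For replicated servers, Sun and Jafar [2, 3] showed that the capacity of $T$-PIR is $(1+\frac TN+\dots+\frac{T^{M-1}}{N^{M-1}})^{-1}$. Banawan and Ulukus [4] obtained the same expression for non-colluding servers that store an $[N,T]$ MDS code.

*Sub-packetization:* This is the number $L$ of symbols into which a record is divided. Xu and Zhang [5] studied it for MDS coded non-colluding servers, and Zhou et al. [8] later reduced it by letting the answer lengths vary. For linear capacity-achieving $T$-PIR with fixed answer lengths, Zhang and Xu [6] showed that the optimum is $Nn^{M-2}$, where $n=N/\gcd(N,T)$. Smaller fields are treated in [7] and other collusion patterns in [9].

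*Access number:* This is the total number $\omega$ of symbols read by the servers. Beimel, Ishai and Malkin [10] showed that without preprocessing the servers together must read, on average, as much as the whole database. The capacity-achieving scheme of [5] has $\omega=ML$, so without collusion capacity costs no extra reading. Access can be reduced by storing additional data [10, 11] or by weakening privacy [12].

The colluding model and the MDS coded model have the same capacity and closely parallel schemes. It is natural to ask whether they also have the same access number. The capacity-achieving $T$-PIR schemes of [3, 6, 7] multiply each record by a uniformly random invertible matrix. Over $\mathbb F_q$ they read at least $(1-q^{-L/N})NML$ symbols on average. We know of no earlier lower bound for this model above $ML$, which leaves a gap of a factor of about $N$.

We show that most of this factor is unavoidable. Let $\alpha_M(N,T)$ be the infimum of $\omega/(ML)$ over all capacity-achieving schemes in the model of Section 2 (uncoded replicas, one round, zero error, perfect privacy). For $2\le T<N$ put

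$$\alpha^*(N,T)=\begin{cases}N/2,&T=2,\\ N-T+1,&T\ge3.\end{cases}$$

Our results are as follows.

1. For all $M\ge2$ we have $\alpha_M(N,T)\ge\alpha^*(N,T)$. The bound covers nonlinear answers, variable answer lengths and adaptive reading, and it holds even on average.
2. For linear schemes the bound is stable near capacity. In particular, it holds as $M\to\infty$ for linear schemes of rate $1-T/N$, such as those of [13].
3. For all $2\le T<N$ we have $\alpha_2(N,T)=\alpha^*(N,T)$. This is attained with $L=N$, the optimal sub-packetization of [6].
4. For all $M\ge2$ we have $\alpha_M(N,2)=N/2$ if $N-1\ge3$ is a prime power, and $\alpha_M(N,3)=N-2$ if $N-2\ge4$ is a power of two. For general $N\to\infty$, uniformly in $M$, we have $\alpha_M(N,2)=N/2+o(N)$ and $\alpha_M(N,3)=N-2+o(1)$.

Thus a single colluding pair raises the optimal access number by a factor of about $N/2$. We do not determine the exact value for $M\ge3$ outside the two families in item 4. Remark 1 shows that the lower bound is not always attained by linear schemes.

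Section 2 gives the model. Sections 3 and 4 prove the lower bounds. Section 5 constructs the schemes for two records, and Section 6 those for any number of records.

## 2 Preliminaries

### 2.1 Notations and the PIR model

Write $[m:m']=\{m,\dots,m'\}$ and $[m]=[1:m]$. Superscripts refer to servers. We write $\mathbf e_k$ for the $k$th unit vector, and $U_\Gamma$ for the submatrix of $U$ formed by the columns in $\Gamma$. Throughout, $M\ge2$, $2\le T<N$, and

$$\rho=T/N,\qquad d=N-T+1,\qquad \alpha^*=\alpha^*(N,T).$$

The records $W_1,\dots,W_M$ are independent uniform row vectors in $\mathbb F^L$, where $\mathbb F$ is a finite field. Entropies are taken to base $|\mathbb F|$. Each server stores these $ML$ symbols and nothing else.

To retrieve $W_\theta$, the user draws queries $Q_\theta=(Q_\theta^{(1)},\dots,Q_\theta^{(N)})$ from a finite set, independently of the records. Server $i$ returns an answer $A_\theta^{(i)}$, which is a function of its query and the records. Two conditions are required.

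- *Correctness:* $H(W_\theta\mid A_\theta^{[N]},Q_\theta)=0$.
- *Privacy:* for every $\Gamma\subseteq[N]$ with $|\Gamma|\le T$, the distribution of $Q^\Gamma_\theta$ does not depend on $\theta$.

The download size is $D=\sum_iH(A_\theta^{(i)}\mid Q_\theta)$, which by privacy does not depend on $\theta$. The rate is $L/D$. Answer lengths may depend on the queries.

**Definition 1 (Access number).** A server may read its symbols adaptively. The cost of an execution is the sum, over the servers, of the number of distinct symbols read. The *access number* $\omega$ is the largest cost of any execution. The *average access number* $\bar\omega\le\omega$ is the minimum over $\theta$ of the expected cost.

A scheme is *linear* if $A_\theta^{(i)}=\sum_jW_jQ_{\theta,j}^{(i)}$, where the matrices $Q^{(i)}_{\theta,j}$ are determined by the query to server $i$. The server then needs exactly the symbols that index nonzero rows of these matrices, so Definition 1 extends the definition in [5]. The infimum $\alpha_M(N,T)$ is taken over all $\mathbb F$ and $L$.

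### 2.2 Capacity of $T$-PIR schemes

We need the converse of Sun and Jafar [3] with one error term retained.

**Lemma 1.** *Write $D=(1+\rho+\dots+\rho^{M-1}+\delta)L$. Then for every $\theta$,*

$$\binom NT^{-1}\sum_{|\Gamma|=T}H(A_\theta^{[N]}\mid A_\theta^\Gamma,W_\theta,Q_\theta)\le\delta L.\tag{1}$$

*Proof.* We may take $\theta=1$. Put $h_m=H(A_m^{[N]}\mid W_{[m]},Q_m)$. Let $e_m\ge0$ be the average of $H(A_m^{[N]}\mid A_m^\Gamma,W_{[m]},Q_m)$ over the $T$-sets $\Gamma$. For $m<M$,

$$\begin{aligned}h_m-e_m&=\operatorname{avg}_\Gamma H(A_m^\Gamma\mid W_{[m]},Q_m)\overset{(a)}=\operatorname{avg}_\Gamma H(A_{m+1}^\Gamma\mid W_{[m]},Q_{m+1})\\&\overset{(b)}\ge\rho H(A_{m+1}^{[N]}\mid W_{[m]},Q_{m+1})\overset{(c)}=\rho(L+h_{m+1}).\end{aligned}$$

Here (a) is privacy, (b) is Han's inequality and (c) is correctness. Correctness also gives $D\ge L+h_1$. Iterating, we get $D\ge(1+\rho+\dots+\rho^{M-1})L+e_1$. ∎

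Hence $\delta\ge0$, and a scheme is *capacity-achieving* when $\delta=0$.

## 3 The Lower Bound on Access Number

**Theorem 1.** *Let $M\ge2$ and $2\le T<N$. Every capacity-achieving $T$-PIR scheme satisfies $\omega\ge\bar\omega\ge\alpha^*(N,T)ML$.*

As in [10], we change one symbol and count the servers whose answers change. For a desired symbol the count is positive. For an undesired symbol, achieving capacity forces the count to be $0$ or at least $d$. Privacy makes the first $T$ moments of these two counts equal. We compare them using a polynomial of degree $T$, the standard tool for $T$-wise indistinguishable distributions [14].

### 3.1 An inequality for moments

**Lemma 2.** *There is a constant $c=c(N,T)$ with the following property. If $X$ and $Y$ take values in $[0:N]$ and have the same first $T$ moments, then*

$$\mathbb EX=\mathbb EY\ge\alpha^*-c\big(\Pr[X=0]+\Pr[0<Y<d]\big).$$

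*Proof.* We give a polynomial $P$ of degree $T$ such that

$$P(w)\ge0\ \text{ on }[1:N],\qquad P(w)\le w-\alpha^*\ \text{ on }\{0\}\cup[d:N].\tag{2}$$

For $T=2$ take $P(w)=\frac12(w-1)(N-w)$. Then $P(0)=-N/2$, $P(N-1)=N/2-1$ and $P(N)=0$, so (2) holds.

For $T\ge3$ we have $\alpha^*=d$ and $d+2\le N$. Take

$$P(w)=\frac{(w-1)(w-d)(w-d-1)}{d+1}\prod_{m=d+3}^N\frac{m-w}{m-d-2}.$$

This is nonnegative on $[1:N]$, because $(w-d)(w-d-1)\ge0$ for integers $w$. On $[d:N]$ it vanishes except for $P(d+2)=2$. Finally,

$$P(0)=-d\prod_{m=d+3}^N\frac m{m-d-2}\le-d.\tag{3}$$

So (2) holds again.

Put $c=\alpha^*+\max_{[0:N]}|P|$. By (2),

$$\mathbb EY-\alpha^*\ge\mathbb EP(Y)-c\Pr[0<Y<d],\qquad \mathbb EP(Y)=\mathbb EP(X)\ge-c\Pr[X=0].\qquad∎$$

### 3.2 Proof of Theorem 1

Fix one symbol of a record $W_j$. Let $W$ be the random database, and obtain $W'$ from $W$ by adding $1$ to this symbol. Put $B_i=1$ if server $i$, on its given query, answers differently on $W$ and $W'$. Otherwise put $B_i=0$. If $B_i=1$, then server $i$ reads the symbol when run on $W$. Let $B=\sum_iB_i$.

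*(1) The first $T$ moments of $B$ do not depend on $\theta$.* Each $B_i$ is a function of $Q_\theta^{(i)}$ and $W$. Each of these moments is a sum of expectations of products of at most $T$ of the $B_i$, so privacy applies.

*(2) If $\theta=j$, then $B\ge1$.* Otherwise the user would receive the same answers for two different values of $W_j$.

*(3) If $\theta\ne j$, then $B=0$ or $B\ge d$.* By Lemma 1 with $\delta=0$, the answers of any $T$ servers, together with $W_\theta$ and $Q_\theta$, determine all answers. Every database has positive probability, so this holds for both $W$ and $W'$. If $B\le N-T$, then some $T$ answers are unchanged. Since $W_\theta$ is also unchanged, $B=0$.

Lemma 2 now gives $\mathbb EB\ge\alpha^*$ for every $\theta$. Summing over the $ML$ symbols proves the theorem. ∎

**Remark 1.** Let $T=N-1\ge4$, so that $\alpha^*=2$. Then a linear capacity-achieving scheme with $\omega=2ML$ can exist only if $M<N(N-1)$.

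Indeed, (3) is strict here, so equality in the proof above forces $B\ne0$ when $\theta\ne j$. Hence $B=2$ when $\theta\neq j$, and comparing variances gives $B=2$ when $\theta=j$ as well. Thus each symbol occurs in the answers of exactly two servers.

For a pair of servers, let $Z$ be the set of symbols occurring in both answers. No other answer involves $Z$. So when $\theta=j$, the symbols of $W_j$ in $Z$ are determined by these two answers and the symbols outside $Z$. This is a property of the two queries, so by privacy it holds for all $j$ and all $\theta$. Therefore $|Z|$ is at most the sum of the ranks of the two answers. Summing over pairs and taking expectations gives $ML\le(N-1)D<N(N-1)L$.

## 4 The Lower Bound Near Capacity

For linear schemes, a slight loss of rate does not avoid Theorem 1.

**Theorem 2.** *Let $2\le T<N$ and $\varepsilon>0$. There is $\delta_0>0$, depending only on $N,T,\varepsilon$, such that every linear $T$-PIR scheme with $M\ge2$ and $D\le(1+\rho+\dots+\rho^{M-1}+\delta_0)L$ satisfies $\bar\omega\ge(\alpha^*(N,T)-\varepsilon)ML$.*

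A perturbation of small rank can make many rows nonzero. We therefore count only the rows that lie outside the span of a small random sample. The following is the sampling lemma of Karger, Klein and Tarjan [15], stated for vectors.

**Lemma 3.** *Sample each member of a finite family of vectors of rank $r$ independently with probability $p>0$. The expected number of members outside the span of the sample is at most $r/p$.*

*Proof.* Scan the family in order. Call a member fresh if it is outside the span of the members sampled before it. Each fresh member is sampled with probability $p$, and at most $r$ fresh members are sampled. So the expected number of fresh members is at most $r/p$. Every member outside the final span is fresh. ∎

*Proof of Theorem 2.* Fix an integer $k\ge2$. Put $p_s=k^{s-k-2}$ for $s\in[k+1]$, and $\delta_0=p_1$. Let $Z_0=\emptyset$, and obtain $Z_s$ from $Z_{s-1}$ by adding each element of $[L]$ with probability $p_s$, independently of everything else. Then $\mathbb E|Z_s|\le2p_sL$.

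Fix a record $j$. Let $v_i(x)$ be row $x$ of $Q^{(i)}_{\theta,j}$, and put $v(x)=(v_1(x),\dots,v_N(x))$. Define

$$w_s(x)=\big|\{i:\ v_i(x)\notin\operatorname{span}\{v_i(y):y\in Z_s\}\}\big|.$$

This is nonincreasing in $s$, and is at most the number of servers that read symbol $x$ of $W_j$. Let $x$ be uniform in $[L]$. As in Section 3.2, the first $T$ moments of $w_s(x)$ do not depend on $\theta$.

*The case $\theta=j$.* The rows $v(x)$ are linearly independent by correctness. Those with $w_s(x)=0$ lie in a space of dimension at most $N|Z_s|$. Hence

$$\Pr[w_s(x)=0]\le2Np_s\le2N/k.\tag{4}$$

*The case $\theta\ne j$.* For a $T$-set $\Gamma$ put $e_\Gamma=\operatorname{rank}Q^{[N]}_{\theta,j}-\operatorname{rank}Q^\Gamma_{\theta,j}$. Then

$$\mathbb Ee_\Gamma=H(A_\theta^{[N]}\mid A^\Gamma_\theta,W_{[M]\setminus\{j\}},Q_\theta),$$

so (1) gives $\sum_\Gamma\mathbb Ee_\Gamma\le\binom NT\delta_0L$.

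Fix $s\in[k]$. Let $F_\Gamma$ be the set of $x$ for which no $i\in\Gamma$ is counted in $w_s(x)$. The projections to $\Gamma$ of the rows $v(x)$, $x\in F_\Gamma$, have rank at most $T|Z_s|$. On the row space of $Q_{\theta,j}^{[N]}$ this projection has a kernel of dimension $e_\Gamma$. So the rows themselves have rank at most $T|Z_s|+e_\Gamma$.

If $w_s(x)<d$, then $x$ lies in some $F_\Gamma$. If also $w_{s+1}(x)>0$, then $v(x)$ is outside the span of the rows sampled in step $s+1$. Applying Lemma 3 conditionally on $Q_\theta$ and $Z_s$, we obtain

$$\Pr[w_s(x)<d,\ w_{s+1}(x)>0]\le\binom NT\frac{2Tp_s+\delta_0}{p_{s+1}}\le\binom NT\frac{2T+1}k.$$

The $k$ events $\{w_s(x)>0=w_{s+1}(x)\}$, $s\in[k]$, are disjoint, so one of them has probability at most $1/k$. For that $s$,

$$\Pr[0<w_s(x)<d]\le\frac1k\Big(1+(2T+1)\binom NT\Big).\tag{5}$$

By (4), (5) and Lemma 2, $\mathbb Ew_s(x)\ge\alpha^*-c'/k$, where $c'$ depends only on $N$ and $T$. Take $k\ge c'/\varepsilon$ and sum over the records. ∎

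A scheme of rate at least $1-T/N$ has $\delta\le\rho^M/(1-\rho)$. So for fixed $N$ and $T$, linear schemes of this rate have $\bar\omega\ge(\alpha^*-o(1))ML$ as $M\to\infty$, whatever their field and sub-packetization.

## 5 Optimal PIR Schemes for Two Records

**Theorem 3.** *Let $M=2$ and $2\le T<N$. Over a suitable finite field there is a linear capacity-achieving $T$-PIR scheme with $L=N$ and $\omega=2N\alpha^*(N,T)$.*

We construct a random pair $(U,V)$ of $N\times N$ matrices with three properties.

- **(a1)** $U$ is always invertible.
- **(a2)** The first $T$ columns of $V$ always span its column space.
- **(a3)** For every $T$-set $\Gamma$, the pairs $(U_\Gamma,V_\Gamma)$ and $(V_\Gamma,U_\Gamma)$ have the same distribution.

Such a pair gives a scheme through the two-record combining pattern of [6]. The user sets $(S_1,S_2)=(U,V)$ if $\theta=1$, and $(S_1,S_2)=(V,U)$ if $\theta=2$. Server $i$ receives the $i$th columns of $S_1$ and $S_2$, and computes the $i$th entries $a_i$ of $W_1S_1$ and $b_i$ of $W_2S_2$. It returns $(a_i,b_i)$ if $i\le T$, and $a_i+b_i$ otherwise.

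By (a2) the user can cancel the undesired record, and by (a1) the user then recovers the desired one. Privacy is (a3). The download is $N+T=(1+\rho)L$ symbols, so the scheme achieves capacity. The cost of an execution is the total number of nonzero entries in $U$ and $V$.

### 5.1 An example

Let $N=3$, $T=2$ and $\mathbb F=\mathbb F_2$. Draw the rows of $U$ in random order, without replacement, from

$$100,\quad010,\quad001,\quad111,$$

and let $V$ be the entrywise complement of $U$. Any three of these rows are independent, which gives (a1). Their complements have even weight, which gives (a2). On any two coordinates the list consists of $00,01,10,11$. This list is closed under complementation, which gives (a3). The servers read $9$ symbols in total, out of the $18$ that they store.

### 5.2 The scheme for $T=2$

Let $\mathbb F=\mathbb F_{2^p}$ with $p\ge N$ prime. Every prime factor of $2^p-1$ is $1$ modulo $p$, and so exceeds $N$. Hence $y\mapsto y^m$ permutes $\mathbb F^*$ whenever $0<|m|<N$.

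Take a deck of $2N-2$ cards, of which $N$ are numbered $1,\dots,N$ and $N-2$ are blank. Shuffle it and deal one card to each row $x\in[N]$. Let $K$ be the set of numbers dealt, so that $N-|K|$ rows are blank. Choose distinct exponents $m_1,\dots,m_N\in[0:N-1]$, by a fixed rule, so that the indices outside $K$ receive the $N-|K|$ smallest ones. Then choose independently and uniformly:

- scalars $\xi_x,\xi'_x\in\mathbb F^*$ for $x\in[N]$;
- a tuple $(r_1,\dots,r_N)$ of distinct elements of $\mathbb F^*$;
- a tuple $(\mathbf g_1,\dots,\mathbf g_N)$ of pairwise linearly independent vectors in $\mathbb F^2$.

Define the rows of the two matrices as follows.

| Card of row $x$ | Row $x$ of $U$ | Row $x$ of $V$ |
|---|---|---|
| number $k$ | $\xi_x\mathbf e_k$ | $\xi'_x(\det(\mathbf g_k,\mathbf g_i))_{i\in[N]}$ |
| blank | $\xi_x(r_x^{m_i})_{i\in[N]}$ | $0$ |

The supports of $U$ and $V$ are complementary, so $\omega=N^2$.

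Up to permutations, $U$ is block triangular. One diagonal block is an invertible diagonal matrix. The other, on the blank rows and the columns outside $K$, is a row-scaled Vandermonde matrix. This gives (a1). Column $i$ of $V$ depends linearly on $\mathbf g_i$, and $\mathbf g_1,\mathbf g_2$ form a basis. This gives (a2).

For (a3), fix $\Gamma=\{i,i'\}$. The cards $i$ and $i'$ give rows of $U_\Gamma$ with supports $10$ and $01$. The other $N-2$ numbered cards give $00$, and the $N-2$ blank cards give $11$. This list is invariant under complementation. So the pair of supports of $(U_\Gamma,V_\Gamma)$ has the same distribution as that of $(V_\Gamma,U_\Gamma)$.

Given the cards, $U$ and $V$ are independent. We claim that each of $U_\Gamma$ and $V_\Gamma$ is then uniform among the matrices that have its support and whose rows of support $11$ are pairwise non-proportional. The claim implies (a3), because this rule depends only on the support and is the same for both matrices.

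The scalars $\xi_x,\xi_x'$ rescale the rows independently and uniformly. So it suffices to show that the ratios of the two entries, in the rows of support $11$, form a uniform tuple of distinct elements of $\mathbb F^*$. For $U$ these ratios are $r_x^{m_i-m_{i'}}$, and the choice of field gives the claim. For $V$, condition on $\mathbf g_i$ and $\mathbf g_{i'}$. The linear bijection $\mathbf g\mapsto(\det(\mathbf g,\mathbf g_i),\det(\mathbf g,\mathbf g_{i'}))$ sends their lines to the two axes. It therefore sends the lines of the other $\mathbf g_k$ to a uniform tuple of distinct lines other than the axes, as required.

### 5.3 A lemma on matching marginals

For $T\ge3$ we use matrices of rank $T$ and of rank $N$ with the same prescribed zeros. Over a large field, $T$ columns of the one look almost like $T$ columns of the other. The next lemma makes the agreement exact.

Let $X=X_1\times\dots\times X_N$ be a product of finite sets, and put $X_S=\prod_{i\in S}X_i$. For $f:X\to\mathbb R$, let $\pi_Sf$ be the function on $X_S$ obtained by averaging over the other coordinates. We identify a distribution with its density with respect to the uniform distribution. Put $\kappa=3^N$ and $\eta=1/(5\kappa^2)$.

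**Lemma 4.** *Let $\nu$ be a distribution on $X$, let $G_S$ be the support of $\pi_S\nu$, and let $G\subseteq X$. Suppose that for every $S$ with $|S|\le T$:*

1. *$|\pi_S\nu-1|\le\eta$ on $G_S$;*
2. *the projection of $G$ to $X_S$ is contained in $G_S$;*
3. *$\pi_S\mathbf 1_G\ge1-\eta$ on $G_S$.*

*Then there is a distribution $\mu$ supported on $G$ with $\pi_S\mu=\pi_S\nu$ for all $|S|\le T$.*

*Proof.* Let $\mathcal M$ be the vector space of families $m=(m_S)_{|S|\le T}$ such that $m_S=\pi_Sf$ for a single function $f$, and each $m_S$ vanishes outside $G_S$. Give it the maximum norm. Consider the truncated Hoeffding decomposition

$$(Em)(x)=\sum_{|S|\le T}\ \sum_{R\subseteq S}(-1)^{|S\setminus R|}m_R(x_R).\tag{6}$$

This sum has at most $\kappa$ terms, and their signs add up to $1$. For $|\Gamma|\le T$, the operator $\pi_\Gamma$ sends $m_R$ to $m_{R\cap\Gamma}$. It therefore kills the inner sum unless $S\subseteq\Gamma$, and Möbius inversion gives $\pi_\Gamma Em=m_\Gamma$.

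Define $\Phi m=(\pi_S(\mathbf 1_G\,Em))_{|S|\le T}$. By condition 2, $\Phi$ maps $\mathcal M$ to itself. By condition 3, $\|\Phi m-m\|\le\kappa\eta\|m\|$. Since $\kappa\eta\le1/2$, the linear map $\Phi$ is invertible.

Choose $m$ with $\Phi m=(\pi_S\nu)_{|S|\le T}$. Then $\|m\|\le2(1+\eta)\le4$, so $|m_S-\pi_S\nu|\le4\kappa\eta$. For $x\in G$, conditions 1 and 2 give $|m_R(x_R)-1|\le5\kappa\eta$ in every term of (6). Hence $(Em)(x)\ge1-5\kappa^2\eta=0$.

So $\mu=\mathbf 1_G\,Em$ is nonnegative and has the required marginals. The marginal for $S=\emptyset$ shows that its total mass is $1$. ∎

### 5.4 The scheme for $T\ge3$

Let $\mathbb F=\mathbb F_q$, where $q\equiv1\pmod N$ is sufficiently large in terms of $N$. Index rows and columns by $\mathbb Z_N$. Let $X_k$ be the affine space of columns with entry $1$ in row $k$ and entry $0$ in rows $k+1,\dots,k+T-1$. Every matrix in $X=\prod_kX_k$ has at most $Nd$ nonzero entries.

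Let $\mathcal V\subseteq X$ consist of the matrices of rank $T$ whose $T\times T$ minors are all nonzero. Below, all implied constants and polynomial degrees are bounded in terms of $N$ alone.

*(1) $\mathcal V$ is nonempty.* We use cyclic shifts of a Reed–Solomon codeword, as in Halbawi, Liu and Hassibi [16]. Let $\gamma\in\mathbb F$ have order $N$, and put

$$g(y)=\prod_{m=1}^{T-1}\frac{y-\gamma^m}{1-\gamma^m}=\sum_{s=0}^{T-1}g_sy^s.$$

All $g_s$ are nonzero. Otherwise the equations $g(\gamma^m)=0$, $m\in[T-1]$, would form a Vandermonde system in at most $T-1$ coefficients and force $g=0$.

The matrix with entries $g(\gamma^{x-k})=\sum_s\gamma^{xs}g_s\gamma^{-ks}$ lies in $X$ and has rank at most $T$. Each of its $T\times T$ minors is $\prod_sg_s$ times two nonzero Vandermonde determinants. So it lies in $\mathcal V$.

*(2) Any $T$ columns parametrize $\mathcal V$.* Let $|\Gamma|=T$ and $Y\in X_\Gamma$. Let $Y[k]$ be the square submatrix of $Y$ on rows $k,\dots,k+T-1$, in this order. If every $Y[k]$ is invertible, then $Y$ has exactly one extension to a matrix of rank $T$ in $X$. Its $k$th column is $Y\,Y[k]^{-1}\mathbf e_1$.

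Let $f_\Gamma(Y)$ be the product of all $\det Y[k]$ and of all $T\times T$ minors of the matrix with columns $Y\operatorname{adj}(Y[k])\mathbf e_1$. Then $V\mapsto V_\Gamma$ is a bijection from $\mathcal V$ onto $\{Y\in X_\Gamma:f_\Gamma(Y)\ne0\}$.

*(3) Lemma 4 applies.* Let $\nu$ be uniform on $\mathcal V$, and put

$$G=\{U\in X:\ \det U\ne0\text{ and }f_\Gamma(U_\Gamma)\ne0\text{ for all }|\Gamma|=T\}.$$

Condition 2 follows from step (2). For the other two conditions, let $|S|\le T$ and $Y\in G_S$. Write $Y=V_S$ with $V\in\mathcal V$, and choose a $T$-set $\Gamma\supseteq S$.

The polynomial $f_\Gamma$ is nonzero at $V_\Gamma$. By the Schwartz–Zippel lemma it is nonzero on a fraction $1-O(1/q)$ of $X_\Gamma$, and also on a fraction $1-O(1/q)$ of the extensions of $Y$ in $X_\Gamma$. By step (2), $(\pi_S\nu)(Y)$ is the second fraction divided by the first. This gives condition 1 for large $q$.

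Now consider the affine space of extensions of $Y$ in $X$. No $f_{\Gamma'}$ vanishes identically on it, since it contains $V$. Neither does the determinant. To see this, keep the columns $V_\Gamma$ and use $\mathbf e_k\in X_k$ for each $k\notin\Gamma$. The resulting determinant is a $T\times T$ minor of $V$, and so is nonzero. Applying the Schwartz–Zippel lemma to the product of these polynomials gives condition 3 for large $q$.

Let $\mu$ be the distribution given by Lemma 4, and draw $U\sim\mu$ and $V\sim\nu$ independently. Then (a1)–(a3) hold and $\omega\le2Nd$. Equality follows from Theorem 1. Together with Section 5.2, this proves Theorem 3. ∎

## 6 PIR Schemes for Any Number of Records

Put $n=N/\gcd(N,T)$ and $t=T/\gcd(N,T)$. Call a distribution $\mu$ on $\mathbb F_q^N\setminus\{0\}$ *flat* if it has the following two properties.

- Its probabilities are rational and depend only on Hamming weight.
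- Its marginal on any $T$ coordinates gives the same probability $\beta$ to every nonzero vector of $\mathbb F_q^T$.

The mean weight of a flat distribution is

$$w=N\beta(q-1)q^{T-1}.\tag{7}$$

**Theorem 4.** *Let $q\ge3$. Suppose that there are an $[N,T]$ MDS code over $\mathbb F_q$ and a flat distribution of mean weight $w$. Then for every $M\ge2$ there is a linear capacity-achieving $T$-PIR scheme over a finite extension $\mathbb F$ of $\mathbb F_q$ with $L=\lambda(n-t)n^{M-1}$ and $\omega=wML$. The integer $\lambda$ and the field $\mathbb F$ do not depend on $M$.*

The scheme places the interference in $n$ MDS codes that look identical to any $T$ servers. The code used at a point of the grid $[n]^M$ is selected by the $\theta$th coordinate of that point. Selecting a code by a digit of the index resembles the array codes of Ye and Barg [17].

### 6.1 Ingredients of the scheme

For a code $C$ over $\mathbb F_q$, write $\bar C$ for its span over $\mathbb F$.

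**Lemma 5.** *Suppose that $q\ge3$, $|\mathbb F|\ge n$, and an $[N,T]$ MDS code over $\mathbb F_q$ exists. Then there are $[N,T]$ MDS codes $C_1,\dots,C_n$ over $\mathbb F_q$ and a subspace $J\subseteq\mathbb F^n$ of dimension $n-t$ with the following property. If an $n\times N$ matrix has its $\sigma$th row in $\bar C_\sigma$ for every $\sigma$, and all its columns in $J$, then it is zero.*

*Proof.* Let $\mathbf g_1,\dots,\mathbf g_N\in\mathbb F_q^T$ be the columns of a generator matrix of the MDS code. Choose $\mathbf h_1,\dots,\mathbf h_n\in\mathbb F^t$, any $t$ of which are independent, and put $J=\{y:\sum_\sigma y_\sigma\mathbf h_\sigma=0\}$. For scalars $z_{\sigma i}$ consider the linear map

$$(\mathbb F^T)^n\to(\mathbb F^t)^N,\qquad(\mathbf m_\sigma)_\sigma\mapsto\Big(\sum_\sigma z_{\sigma i}(\mathbf m_\sigma\cdot\mathbf g_i)\mathbf h_\sigma\Big)_{i\in[N]}.\tag{8}$$

Its matrix is square, since $nT=Nt$. Each $z_{\sigma i}$ multiplies a matrix of rank one. So the determinant has degree at most one in each variable.

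The determinant is not the zero polynomial. Set $z_{\sigma i}=1$ if $(i-\sigma)\bmod n\in[0:t-1]$, and $z_{\sigma i}=0$ otherwise. Each $i$ then meets $t$ values of $\sigma$, and each $\sigma$ meets $T$ values of $i$. For an element of the kernel, independence of the $\mathbf h_\sigma$ gives $\mathbf m_\sigma\cdot\mathbf g_i=0$ whenever $z_{\sigma i}=1$. The MDS property then gives $\mathbf m_\sigma=0$.

A nonzero polynomial of degree at most one in each variable cannot vanish on a product of sets of size at least two. As $|\mathbb F_q^*|\ge2$, we can choose all $z_{\sigma i}\in\mathbb F_q^*$ so that (8) is injective. Let $C_\sigma$ have generator matrix $(z_{\sigma1}\mathbf g_1,\dots,z_{\sigma N}\mathbf g_N)$. The required property is exactly the injectivity of (8). ∎

Next we turn the flat distribution $\mu$ into lists of query vectors.

*The list $\mathcal A$.* Since $q\ge3$, the vectors of any fixed positive weight span $\mathbb F_q^N$, because two of them can be chosen to differ in just one prescribed coordinate. So they contain a basis. The images of this basis under all monomial transformations cover the vectors of that weight equally often.

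Combine these families of bases with suitable multiplicities. This gives a list $\mathcal A$ of length $\lambda=Ns$ which is a concatenation of $s$ bases and whose empirical distribution is $\mu$.

*The lists $\mathcal B_\sigma$.* On any $T$ coordinates, $\mathcal A$ shows each nonzero vector exactly $\lambda\beta$ times. Let $\mathcal B_\sigma$ contain each nonzero word of $C_\sigma$ exactly $\lambda\beta$ times, padded with zero vectors to length $\lambda$. By the MDS property:

- **(b1)** On any $T$ coordinates, the lists $\mathcal A,\mathcal B_1,\dots,\mathcal B_n$ coincide up to order. In particular, each has total weight $w\lambda$.

*The public vectors.* Choose $\mathbb F$, with $|\mathbb F|\ge n$, and $\mathbf u_1,\dots,\mathbf u_\lambda\in\mathbb F^s$ such that:

- **(b2)** For every ordering $(\mathbf d_1,\dots,\mathbf d_\lambda)$ of $\mathcal A$, the vectors $\mathbf d_x\otimes\mathbf u_x$ form a basis of $\mathbb F^N\otimes\mathbb F^s$.

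Such a choice exists. For one ordering, the relevant determinant is a nonzero polynomial in the $\mathbf u_x$, as one sees by putting $\mathbf u_x=\mathbf e_m$ when $\mathbf d_x$ comes from the $m$th basis. The product of these polynomials over all orderings is nonzero at some point over a large enough extension field.

### 6.2 Formal description of the general scheme

A *block* consists of $\lambda$ symbols $b_1,\dots,b_\lambda$ of one record. To *query a block with a list*, the user takes a uniformly random ordering $(\mathbf d_1,\dots,\mathbf d_\lambda)$ of the list. Server $i$ receives the $i$th coordinates $d_{1,i},\dots,d_{\lambda,i}$ and computes its *block value*

$$\mathbf y^{(i)}=\sum_{x=1}^\lambda d_{x,i}\,b_x\,\mathbf u_x\in\mathbb F^s.$$

If the list is $\mathcal A$, the $N$ block values determine the block, by (b2). If the list is $\mathcal B_\sigma$, then in each of the $s$ components the $N$ block values form a word of $\bar C_\sigma$.

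A *$j$-line* is a set of $n$ points $(k_1,\dots,k_M)\in[n]^M$ that agree outside coordinate $j$. Divide $W_j$ into blocks, with $n-t$ blocks for each of the $n^{M-1}$ different $j$-lines. Thus $L=\lambda(n-t)n^{M-1}$.

**Query phase.** All blocks are queried independently. Blocks of $W_\theta$ are queried with $\mathcal A$. For $j\ne\theta$, the coordinate $k_\theta$ has a constant value $\sigma$ on each $j$-line, and the blocks of that line are queried with $\mathcal B_\sigma$.

**Response phase.** Fix a public generator matrix $(J_{m,\sigma})$ of $J$. Server $i$ forms an array $Y^{(i)}:[n]^M\to\mathbb F^s$, starting from zero. For every $j$ and every $j$-line, with block values $\mathbf y_1^{(i)},\dots,\mathbf y^{(i)}_{n-t}$, it adds

$$\sum_{m=1}^{n-t}J_{m,\sigma}\,\mathbf y_m^{(i)}$$

at the point of the line with $k_j=\sigma$, for each $\sigma\in[n]$. Each of the $s$ components of $Y^{(i)}$ lies in the fixed space

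$$\sum_{j=1}^M(\mathbb F^n)^{\otimes(j-1)}\otimes J\otimes(\mathbb F^n)^{\otimes(M-j)}.$$

This is the kernel of the quotient map $(\mathbb F^n)^{\otimes M}\to(\mathbb F^n/J)^{\otimes M}$, so it has dimension $n^M-t^M$. The server returns $Y^{(i)}$ as $s(n^M-t^M)$ coordinates in a fixed basis.

### 6.3 Properties of the scheme

*Correctness.* Fix a $\theta$-line and one of the $s$ components. Form the $n\times N$ matrix whose entry $(\sigma,i)$ is this component of $Y^{(i)}$ at the point of the line with $k_\theta=\sigma$.

The contribution of $W_\theta$ has all its columns in $J$. For $j\ne\theta$, the contribution of $W_j$ to row $\sigma$ comes from a $j$-line on which $k_\theta=\sigma$, so it lies in $\bar C_\sigma$. By Lemma 5 the user can separate the contribution of $W_\theta$ from the rest. This yields all block values on the $\theta$-line, and then the blocks themselves by (b2).

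*Privacy.* By (b1), the view that $T$ servers have of one block query has the same distribution for every list. The block queries are independent, so their joint view does not depend on $\theta$.

*Rate and access number.* The download is $\lambda(n^M-t^M)=(1+\rho+\dots+\rho^{M-1})L$ symbols, so the scheme achieves capacity. By (b1), each block costs $w\lambda$ reads in every execution. Hence $\omega=wML$. This proves Theorem 4. ∎

### 6.4 Parameters in the scheme

It remains to find flat distributions of small mean weight. Write $\mu_m$ for the total probability of the vectors of weight $m$.

*For $T=2$,* take

$$\mu_1=\beta N(q-1),\qquad\mu_N=\beta(q-1)^2,\qquad\beta^{-1}=(q-1)(N+q-1).$$

On two coordinates, a vector of weight one has probability $\mu_1/(N(q-1))=\beta$. A vector of weight two has probability $\mu_N/(q-1)^2=\beta$. So $\mu$ is flat, and (7) gives

$$w=\frac{Nq}{N+q-1}.\tag{9}$$

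*For $T=3$ and $N\le q+2$,* take $\beta^{-1}=(q-1)(q^2+q+N-2)$ and

$$\mu_1=\beta N(q-1),\qquad\mu_{N-1}=\beta N(q-1)^2,\qquad\mu_N=\beta(q-1)^2(q+2-N).$$

These add up to $1$. On three coordinates, vectors of weights one, two and three have respective probabilities

$$\frac{\mu_1}{N(q-1)},\qquad\frac{\mu_{N-1}}{N(q-1)^2},\qquad\frac{\frac{N-3}N\mu_{N-1}+\mu_N}{(q-1)^3}.$$

All three equal $\beta$. Hence $\mu$ is flat, and

$$w=\frac{Nq^2}{q^2+q+N-2}.\tag{10}$$

*For any $T<N$,* take $\mu(v)=q^{-N}\big(1-\prod_i\phi(v_i)\big)$, where $\phi(0)=1$ and $\phi(y)=-1/(q-1)$ for $y\ne0$. Then $\mu\ge0$ and $\mu(0)=0$. Since $\phi$ sums to zero, every marginal on fewer than $N$ coordinates is uniform. Hence $\mu$ is flat, and

$$w=N(1-1/q).\tag{11}$$

**Corollary 1.** *Let $M\ge2$.*

1. *If $N-1\ge3$ is a prime power, then $\alpha_M(N,2)=N/2$.*
2. *If $N-2\ge4$ is a power of two, then $\alpha_M(N,3)=N-2$.*
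3. *As $N\to\infty$, uniformly in $M$ and $T$,*

$$\alpha_M(N,2)=\frac N2+o(N),\qquad\alpha_M(N,3)=N-2+o(1),$$

$$N-T+1\le\alpha_M(N,T)\le N-1+o(1)\qquad(4\le T<N).$$

*The values in 1 and 2 are attained by linear schemes.*

*Proof.* The lower bounds are Theorem 1. An $[N,T]$ MDS code over $\mathbb F_q$ exists whenever $N\le q+1$, and a $[q+2,3]$ MDS code exists when $q$ is even [18, Ch. 11]. Apply Theorem 4 with $q=N-1$ in (9) for part 1, and with $q=N-2$ in (10) for part 2. For part 3, let $q$ be the least prime with $q\ge N$. Then $q/N\to1$ by the prime number theorem, and (9)–(11) give the upper bounds. ∎

## 7 Conclusions

The access number separates two PIR models that have the same capacity. With $[N,T]$ MDS coded non-colluding servers, $ML$ reads suffice [5]. With uncoded replicas and $T$ colluding servers, achieving capacity needs at least $\frac N2ML$ reads for $T=2$ and $(N-T+1)ML$ reads for $T\ge3$.

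These bounds are exact for two records. For any number of records they are exact for infinitely many $N$ when $T=2$ or $T=3$, and they are tight up to a factor $1+o(1)$ whenever $T=o(N)$.

The exact value for $M\ge3$ remains open in the other cases. The gap is widest when $T$ is close to $N$, where Remark 1 shows that the number of records can prevent a linear scheme from attaining the bound.

## References

[1] B. Chor, O. Goldreich, E. Kushilevitz, M. Sudan. Private information retrieval. *J. ACM* 45, 1998.

[2] H. Sun, S. A. Jafar. The capacity of private information retrieval. *IEEE Trans. Inf. Theory* 63, 2017.

[3] H. Sun, S. A. Jafar. The capacity of robust private information retrieval with colluding databases. *IEEE Trans. Inf. Theory* 64, 2018.

[4] K. Banawan, S. Ulukus. The capacity of private information retrieval from coded databases. *IEEE Trans. Inf. Theory* 64, 2018.

[5] J. Xu, Z. Zhang. On sub-packetization and access number of capacity-achieving PIR schemes for MDS coded non-colluding servers. *Sci. China Inf. Sci.* 61, 2018. arXiv:1712.02466.

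[6] Z. Zhang, J. Xu. The optimal sub-packetization of linear capacity-achieving PIR schemes with colluding servers. *IEEE Trans. Inf. Theory* 65, 2019. Earlier version: arXiv:1710.11370.

[7] J. Xu, Y. Zhang, Z. Zhang. A capacity-achieving $T$-PIR scheme based on MDS array codes. arXiv:1901.05772.

[8] R. Zhou, C. Tian, H. Sun, T. Liu. Capacity-achieving private information retrieval codes from MDS-coded databases with minimum message size. arXiv:1903.08229.

[9] G. S. Dornadula, M. Pant, G. R. Kurri, P. Krishnan. On the optimal message size in PIR under arbitrary collusion patterns. arXiv:2601.18440.

[10] A. Beimel, Y. Ishai, T. Malkin. Reducing the servers' computation in private information retrieval: PIR with preprocessing. *J. Cryptology* 17, 2004.

[11] Y. Zhang, E. Yaakobi, T. Etzion, M. Schwartz. On the access complexity of PIR schemes. arXiv:1804.02692.

[12] H.-Y. Lin, S. Kumar, E. Rosnes, A. Graell i Amat, E. Yaakobi. Weakly-private information retrieval. arXiv:1901.06730.

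[13] R. Freij-Hollanti, O. Gnilke, C. Hollanti, D. Karpuk. Private information retrieval from coded databases with colluding servers. arXiv:1611.02062.

[14] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*, 2016.

[15] D. R. Karger, P. N. Klein, R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM* 42, 1995.

[16] W. Halbawi, Z. Liu, B. Hassibi. Balanced Reed–Solomon codes. arXiv:1601.07283.

[17] M. Ye, A. Barg. Explicit constructions of high-rate MDS array codes with optimal repair bandwidth. *IEEE Trans. Inf. Theory* 63, 2017.

[18] F. J. MacWilliams, N. J. A. Sloane. *The Theory of Error-Correcting Codes*. North-Holland, 1977.
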